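# A Short Proof that Approximate Model Reduction Is Sound for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean, Givan and Leach reduce a large Markov decision process (MDP) by partitioning its states and recording intervals for the rewards and transition probabilities of each block. The intervals define a family of small MDPs. The theorem that justifies the method says that value bounds valid throughout this family are valid for the original MDP, although that MDP is generally not in the family.

We prove the theorem with one choice and one inequality. If each block is represented by its least valuable state, the resulting member of the family underestimates every value. If each block is represented by its most valuable state, it overestimates every value. The proof uses only the ordinary Bellman equation, treats optimal and policy specific values together, and applies to every partition.

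## 1 Introduction

A standard way to make an MDP tractable is to merge states that behave alike. When the merged states behave only approximately alike, no single small MDP describes the result. Dean, Givan and Leach [1997] therefore describe it by a *bounded parameter MDP* (BMDP), whose parameters are intervals. They compute value bounds and a policy for the BMDP and then use them in the original process.

This last step rests on their Theorem 4: for an $\epsilon$-homogeneous partition, sound bounds on the optimal or policy specific values of the BMDP are also bounds for the original MDP. We regard it as the main theorem of their paper, since it connects the reduction to the problem being solved. It is stated there without proof. Their Theorems 1–3, which we do not treat, concern the size of the partition. Their Theorems 5–7, on computing bounds, are quoted from a companion report [Givan et al., 1997].

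The usual route to results of this kind passes through *robust* dynamic programming, in which an adversary selects transition probabilities from the intervals. Applied to Theorem 4, it has three steps:

1. Define robust Bellman operators and show that they have fixed points.
2. Compare these fixed points with the values of the original MDP.
3. Show that the fixed points are the values of actual members of the family.

The third step is needed because the theorem concerns *any* bounds that hold over the family, however they were obtained. We show that the first and third steps can be dropped. Two suitable members of the family can be read off the original MDP, and comparing each with that MDP takes one line.

Section 2 gives the idea and Section 3 the definitions. Section 4 contains the complete proof. Section 5, on which that proof does not depend, adds the standard analysis of the algorithm that computes the bounds. Section 6 compares the argument with earlier work.

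## 2 Overview

Suppose that after every transition we move the process to the least valuable state of the block in which it has landed. These moves should only lower its value. The altered process acts from just one state in each block, so it is an MDP on the blocks. Its parameters are those of actual states, so they lie in the intervals of the BMDP. A lower bound for the whole family is therefore a lower bound for the altered process, and hence for the original one. Moving to the most valuable state gives the upper bound.

Finding these states would require solving the original MDP, but no algorithm has to find them. A sound bound holds for every member of the family, so it is enough that they exist.

## 3 Markov Decision Processes

**Exact MDPs** An MDP $M=(\mathcal Q,\mathcal A,F,R)$ has finite nonempty sets of states and actions, real rewards $R(p)$, and probabilities $F_{pq}(\alpha)$ of moving from $p$ to $q$ under action $\alpha$. A discount rate $0\le\gamma<1$ is fixed throughout. The *policy specific value* of $\pi:\mathcal Q\to\mathcal A$ at a state is the expected discounted sum of rewards when $\pi$ is followed from that state. The *optimal value* is the maximum of this quantity over policies.

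Both kinds of value function satisfy Bellman's equation [Puterman, 1994, Chapter 6]:

$$V(p)=R(p)+\gamma\max_{\alpha\in\mathcal A(p)}\sum_{q\in\mathcal Q}F_{pq}(\alpha)\,V(q). \tag{1}$$

Here $\mathcal A(p)=\mathcal A$ for optimal values, and $\mathcal A(p)=\{\pi(p)\}$ for the values of $\pi$. This is the only outside fact used in the main proof. Once the kind of value is fixed, we write $V_M$ for the value function of $M$.

**Bounded Parameter MDPs** A BMDP $\mathcal M$ has closed intervals $\hat R(p)$ and $\hat F_{pq}(\alpha)$ in place of the numbers $R(p)$ and $F_{pq}(\alpha)$. Its *family* $\mathcal F_{\mathcal M}$, required to be nonempty, consists of the exact MDPs on the same states and actions whose parameters lie in these intervals. Functions $L$ and $U$ are *sound bounds* for $\mathcal M$, for a given kind of value, if $L\le V_N\le U$ at every state for every $N\in\mathcal F_{\mathcal M}$.

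**Partitions** Let $\mathcal P$ be a partition of $\mathcal Q$. Write $[q]$ for the block containing $q$, and put $F_{pC}(\alpha)=\sum_{q\in C}F_{pq}(\alpha)$ for each block $C$. The *induced BMDP* $\mathcal M_{\mathcal P}$ has the blocks as states, the actions of $M$, and the intervals

$$\hat R(B)=\Big[\min_{p\in B}R(p),\ \max_{p\in B}R(p)\Big],\qquad
\hat F_{BC}(\alpha)=\Big[\min_{p\in B}F_{pC}(\alpha),\ \max_{p\in B}F_{pC}(\alpha)\Big].$$

The partition is *$\epsilon$-homogeneous* if all these intervals have length at most $\epsilon$. A policy $\pi$ on blocks is followed in $M$ by taking action $\pi([p])$ at $p$. Thus, for either kind of value, $\mathcal A(p)=\mathcal A([p])$. Whether $M$ and $\mathcal P$ are stored explicitly or in factored form plays no role below.

## 4 Soundness of Model Reduction

We first single out some members of the family.

**Definition 1** *Choose a representative $s(B)\in B$ for each block $B$. The* representative model *$M_s$ is the MDP on the blocks with reward $R(s(B))$ at $B$ and probability $F_{s(B)C}(\alpha)$ of moving from $B$ to $C$ under $\alpha$.*

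Each parameter of $M_s$ is one of the numbers whose minimum and maximum define the corresponding interval. Hence $M_s\in\mathcal F_{\mathcal M_{\mathcal P}}$. For $W=V_{M_s}$, Bellman's equation reads

$$W(B)=R(p)+\gamma\max_{\alpha\in\mathcal A(p)}\sum_{q\in\mathcal Q}F_{pq}(\alpha)\,W([q]),\qquad\text{where } p=s(B). \tag{2}$$

The following is Theorem 4 of Dean et al. [1997], without the hypothesis of $\epsilon$-homogeneity.

**Theorem 1** *Let $\mathcal P$ be any partition of the states of an MDP $M$. Consider either optimal values or the values of a fixed policy on blocks. If $L$ and $U$ are sound bounds for $\mathcal M_{\mathcal P}$, then*

$$L([q])\le V_M(q)\le U([q])\qquad\text{for every } q\in\mathcal Q.$$

**Proof.** Write $V=V_M$. Let $s(B)$ minimize $V$ on $B$, let $W=V_{M_s}$, and put

$$\delta=\max_{q\in\mathcal Q}\big(W([q])-V(q)\big).$$

Since $W([q])$ is constant on each block, this maximum is attained at a representative $p=s(B)$. Let $\alpha$ attain the maximum in (2). The same action is available in (1), so subtracting gives

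$$\delta=W(B)-V(p)\le\gamma\sum_qF_{pq}(\alpha)\big(W([q])-V(q)\big)\le\gamma\delta.$$

Thus $\delta\le0$. As $M_s$ belongs to the family, $L([q])\le W([q])\le V(q)$ for every $q$.

For the upper bound, let $s(B)$ maximize $V$ on $B$, and let $W=V_{M_s}$. Then $\delta=\max_q\big(V(q)-W([q])\big)$ is attained at a representative $p=s(B)$. Taking $\alpha$ to attain the maximum in (1) gives

$$\delta=V(p)-W(B)\le\gamma\sum_qF_{pq}(\alpha)\big(V(q)-W([q])\big)\le\gamma\delta.$$

Thus $\delta\le0$, and $V(q)\le W([q])\le U([q])$ for every $q$. ∎

In particular, a policy that earns at least $L$ in every member of the family earns at least $L$ in $M$.

The proof needs $L$ and $U$ to hold only for the finitely many representative models. This weaker condition is exactly the right one for bounds that may depend only on rewards and state-to-block probabilities.

**Corollary 1** *Functions $L$ and $U$ on blocks bound the values of every MDP on $\mathcal Q$ having the same numbers $R(p)$ and $F_{pC}(\alpha)$ as $M$ if and only if they bound the values of every representative model of $M$.*

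**Proof.** All these MDPs have the same representative models, so the proof of Theorem 1 gives sufficiency. For necessity, fix $s$ and alter $M$ by redirecting every transition into a block $C$ to the state $s(C)$. This preserves $R(p)$ and $F_{pC}(\alpha)$. Started at a representative, the altered process stays among the representatives and is a copy of $M_s$. ∎

## 5 Interval Value Iteration

Theorem 1 applies to sound bounds from any source. Dean et al. obtain theirs by *interval value iteration* (IVI). To make the guarantee for their combined method self-contained, we also prove their Theorems 5–7. The argument in this section is the standard one for robust MDPs [Iyengar, 2005, Nilim and El Ghaoui, 2005], and we claim no novelty for it.

Fix a BMDP $\mathcal M$ with reward intervals $[\underline R(p),\overline R(p)]$. Let $D(p,\alpha)$ be the nonempty compact set of probability vectors $d$ with $d_q\in\hat F_{pq}(\alpha)$ for all $q$. For either kind of value, IVI iterates the operators[1]

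$$(\underline Tv)(p)=\underline R(p)+\gamma\max_{\alpha\in\mathcal A(p)}\ \min_{d\in D(p,\alpha)}d\cdot v,$$

$$(\overline Tv)(p)=\overline R(p)+\gamma\max_{\alpha\in\mathcal A(p)}\ \max_{d\in D(p,\alpha)}d\cdot v.$$

Where necessary, a superscript $*$ or $\pi$ distinguishes optimal from policy specific values.

**Theorem 2** *For either kind of value, the iterates of $\underline T$ and $\overline T$ converge from any starting point to sound bounds $L$ and $U$. Each bound is the value function of a member of $\mathcal F_{\mathcal M}$. If $\pi_{\rm pes}(p)$ attains the maximum in $(\underline T^*L^*)(p)$ for each $p$, then $L^{\pi}\le L^*=L^{\pi_{\rm pes}}$ for every policy $\pi$.*

**Proof.** For $N\in\mathcal F_{\mathcal M}$, let $T_N$ be the operator on the right of Bellman's equation for $N$. Each $T\in\{\underline T,\overline T,T_N\}$ is monotone and satisfies $T(v+c)=Tv+\gamma c$ for constants $c$. Applying $T$ to $v\le w+\|v-w\|_\infty$, and then exchanging $v$ and $w$, shows that $T$ is a $\gamma$-contraction. Its iterates therefore converge to its unique fixed point. By monotonicity, this fixed point is at least $v$ if $Tv\ge v$, and at most $v$ if $Tv\le v$.

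Now $T_NL\ge\underline TL=L$, so $V_N\ge L$. If $N$ has rewards $\underline R$ and, for each $(p,\alpha)$, a transition vector minimizing $d\cdot L$, then $T_NL=L$, so $V_N=L$. Likewise $T_NU\le\overline TU=U$ gives $V_N\le U$, with equality for rewards $\overline R$ and transition vectors maximizing $d\cdot U$.

Finally, $\underline T^\pi L^*\le\underline T^*L^*=L^*$ gives $L^\pi\le L^*$. For $\pi=\pi_{\rm pes}$ the first inequality is an equality, so $L^*$ is the fixed point $L^{\pi_{\rm pes}}$. ∎

**Corollary 2** *If IVI is run on $\mathcal M_{\mathcal P}$, then for every state $q$ of $M$,*

$$L^*([q])\le V^{\pi_{\rm pes}}_M(q)\le V^*_M(q)\le U^*([q]).$$

**Proof.** For the first inequality, apply Theorem 1 to the values of $\pi_{\rm pes}$ and use $L^{\pi_{\rm pes}}=L^*$. The second holds by definition. For the third, apply Theorem 1 to optimal values. ∎

---

[1] The algorithm finds the inner minimum by sorting. It starts from the lower endpoints and assigns the remaining probability in increasing order of $v$, filling each interval before moving on. For every $k$ this places the greatest feasible probability on the $k$ lowest states, so by summation by parts it minimizes $d\cdot v$. The reverse order gives the maximum.

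## 6 Related Work and Discussion

The soundness theorem is due to Dean et al. [1997], and the theory of BMDPs to Givan et al. [1997, 2000]. Petrik and Subramanian [2014] treat aggregation through robust MDPs, and Gracia and Lahijanian [2026] give a recent account of bounds obtained by robust dynamic programming over finite horizons. Schmidt et al. [2026] prove the analogue of Theorem 1 for optimal reachability probabilities. They construct extreme distributions from an ordering of the abstract successors and verify that these define an MDP consistent with the intervals. Their objective is undiscounted, whereas our proof, like the original theorem, assumes $\gamma<1$.

The ingredients of our proof are old. Aggregation with representative states is a standard scheme, and the step $\delta\le\gamma\delta$ is the usual maximum principle for discounted problems. The closest calculation we know is the proof of the aggregation error bound of Tsitsiklis and Van Roy [1996], in the form given by Bertsekas and Tsitsiklis [1996, Proposition 6.8] and extended by Li and Bertsekas [2025]. There the aggregate model is fixed in advance. Its value is compared with the blockwise extremes of the true value function, shifted by an error term. Our observation is that the soundness theorem leaves us free to choose the aggregate model, and that choosing the states that attain those extremes removes the error term.

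The idea of letting an opponent select a concrete state in each block appears in the game-based abstraction of Kwiatkowska et al. [2006] and Kattenbelt et al. [2010]. A representative model corresponds to a memoryless strategy for that opponent. The sufficiency of representative models is thus a discounted counterpart of their bounds, and Corollary 1 is in the spirit of the optimality results of Wachter and Zhang [2010]. Our proof names an adequate strategy directly, without constructing or solving a game. One can also obtain a member of the family by averaging the states of each block according to how often a policy visits them (compare Van Roy [2006]). Those weights depend on the policy, so optimal values then need a further argument.

What we offer is therefore the proof, and its economy can be seen by comparing Sections 4 and 5. The robust route to Theorem 1 needs the operators, the convergence argument and the attainment argument of Section 5, and must still make a comparison with $M$. Section 4 needs only the comparison. It involves no optimization over intervals, induction or passage to a limit. It does not use convexity or compactness of the family, or the freedom to choose transition vectors independently for different actions. The one property of the family it uses is that it contains the representative models.
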